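\documentclass[journal,onecolumn,draftcls,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}

\title{Weakly Secure Multi-Secret Sharing Without Randomness for General Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ independent secrets that are shared among $N$ participants with one access structure under the weak secure condition, which protects each secret individually. For a threshold $t$, it is known that $t$ secrets make security free: the dealer needs no randomness, and the information ratio is $m/t$, as for storage without security. For general access structures, the only earlier bound known to us on the number of secrets that removes the randomness is the number of maximal forbidden sets.

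Let $t$ be the size of a smallest qualified set and $b$ the size of a largest forbidden set. We prove that for every access structure a linear scheme makes security free once $m\geq 2^{b^2+O(b\log b)}$, however large $N$ is. The same holds once $m\geq 3(2N)^{b-t+3}$, so $O(N^6)$ secrets suffice for almost all access structures. Our schemes use uniform secrets of equal and very large length.

For graphs, $2^b$ secrets suffice, and no smaller function of $b$ does, even for nonlinear schemes. Beyond graphs, linear schemes can need $\sqrt{b!}/2^b$ secrets, although the Shannon-type inequalities never show that more than $2^b$ are needed.
\end{abstract}

\section{introduction}

In secret sharing, a dealer hands out shares from which the qualified sets of participants recover a secret, while the other sets, called forbidden, learn nothing \cite{shamir}. Two costs are usually measured: the size of the shares and the randomness of the dealer \cite{blundo}.

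When several independent secrets are shared, the weak secure condition asks only that a forbidden set learn nothing about each secret taken alone \cite{herranz}. The other secrets can then serve as the randomness. Wu, Liu and Kang \cite{wu} quantified this effect for threshold structures, building on the schemes of \cite{mceliece,karnin}. For $m$ secrets with a common threshold $t$, the optimal information ratio is $\max(1,m/t)$ and the optimal randomness ratio is $\max(t-m,0)$. Thus security costs nothing as soon as $m\geq t$, and the number of participants plays no role.

It is natural to ask whether this is special to thresholds. Bass, Cohen, D'Oliveira and M\'edard \cite{bass} treat general access structures by inserting combinations of secrets into the monotone circuit construction. To remove all the randomness, however, every qualified set must be able to recover the whole input of the dealer. Hajiabadi, Khazaei and Vahdani \cite{hkv} studied this property under the name of randomness recoverability. They showed that the scheme of Ito, Saito and Nishizeki \cite{ito} has it, and that it forces exponential size for some very simple access structures. Hence efficient schemes for one secret do not answer the question. The scheme of \cite{ito} needs one secret for each maximal forbidden set. There can be $\binom Nb$ such sets when forbidden sets have at most $b$ members, and there are exponentially many for almost all access structures. We know of no better general bound.

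In this paper we show that independence of the number of participants holds for every access structure. With $t$ the size of a smallest qualified set, one linear scheme attains the optimal information ratio $m/t$ without randomness in each of the following cases.
\begin{enumerate}
\item The structure is a graph and $m\geq2^b$. This bound is the best possible in terms of $b$ (Theorem \ref{thm_graph}).
\item The structure is arbitrary and $m\geq(22(b+1))^b\,2^{b^2}$ (Theorem \ref{thm_main}, our main result).
\item The structure is arbitrary and $m\geq3(2N)^{b-t+3}$. For almost all structures this is $O(N^6)$ (Theorem \ref{thm_width} and Corollary \ref{cor_almost}).
\end{enumerate}
We also prove that in the second case no bound of the form $2^{O(b)}$ holds for linear schemes. As in \cite{wu}, the distribution of the secrets is part of the scheme. Our secrets are uniform and of equal length. This length can be exponential in $N$ in the first case and doubly exponential in a polynomial of $N$ in the others, so the results concern fundamental limits.

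The closest technique is that of Applebaum and Arkis \cite{aa}, who use very long secrets to make the cost of a predicate independent of its domain. Lemma \ref{lem_test} is an unbalanced form of their idea. Small coalitions and structures close to a threshold were treated for one secret in \cite{abnp,bf}, without recoverability. The new difficulty here is that every auxiliary symbol of a scheme must itself be decodable by every qualified set.

\section{problem formulation}

\subsection{system model}

An access structure $\Gamma$ is a family of subsets of $[N]=\{1,\ldots,N\}$ that is closed under taking supersets, with $[N]\in\Gamma$ and $\emptyset\notin\Gamma$. Its members are qualified and the other sets are forbidden. Put
\[
t=\min_{A\in\Gamma}|A|,\qquad b=\max_{B\notin\Gamma}|B|,\qquad w=b-t+1\geq0 .
\]
We call $w$ the width. It is zero exactly for threshold structures. We exclude the trivial case $b=0$.

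\begin{Definition}[Weakly Secure Scheme]\normalfont
A $(\Gamma,m)$ scheme consists of finite random variables $S=(S_1,\ldots,S_m)$ and $P_1,\ldots,P_N$, with every $H(S_j)>0$, that satisfy three conditions. Here $P_A=(P_i)_{i\in A}$.
\begin{enumerate}
\item The secrets $S_1,\ldots,S_m$ are independent.
\item The decodable condition: $H(S|P_A)=0$ for all $A\in\Gamma$.
\item The weak secure condition: $H(S_j|P_B)=H(S_j)$ for all $B\notin\Gamma$ and $j\in[m]$.
\end{enumerate}
\end{Definition}

Following \cite{wu}, the information ratio and the randomness ratio are
\[
\sigma=\frac{\max_iH(P_i)}{\min_jH(S_j)},\qquad
\tau=\frac{H(P_{[N]})-H(S)}{\min_jH(S_j)},
\]
and $\sigma_{\Gamma,m}$, $\tau_{\Gamma,m}$ are their infima over all schemes. Some $t$ shares determine all the secrets, so $\sigma\geq m/t$ and $\tau\geq0$, even without the secure condition. A scheme is \emph{deterministic} if $\tau=0$, that is, if the shares are functions of the secrets. It is \emph{free} if $\tau=0$ and $\sigma=m/t$. A free scheme is optimal for both ratios.

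\begin{Remark}\normalfont
In a deterministic scheme, regard $S_2,\ldots,S_m$ as the randomness of the dealer. This gives a perfect randomness recoverable scheme for $S_1$, so our constructions also apply to the model of \cite{hkv}.
\end{Remark}

\subsection{lower bound}

For a given scheme put $\eta=\max_jH(S_j)$, $\rho=H(P_{[N]})-H(S)$ and $g(A)=H(S)-H(P_A)$. The function $g$ is supermodular, and
\begin{equation}\label{eq_g}
g(\emptyset)\leq m\eta,\qquad g(A)\leq0\ \ (A\in\Gamma),\qquad g(B)\geq\eta-\rho\ \ (B\notin\Gamma).
\end{equation}
The last bound holds because $H(P_{[N]})\geq H(P_B,S_j)=H(P_B)+H(S_j)$ for every $j$. The next lemma, an analogue of Csirmaz's observation for one secret \cite{csirmaz}, limits what such arguments can prove.

\begin{Lemma}[Limit of the Shannon-Type Inequalities]\label{lem_shannon}
If $m\geq2^b$, some polymatroid on the shares and the secrets satisfies the three conditions of a $(\Gamma,m)$ scheme and has $\tau=0$.
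\end{Lemma}
\begin{IEEEproof}
Let $g^*(A)=m2^{-|A|}$ for $A\notin\Gamma$ and $g^*(A)=0$ otherwise. This function is non-increasing. It is supermodular, since $g^*(A)\geq g^*(A\cup\{i\})+g^*(A\cup\{j\})$ for distinct $i,j\notin A$. Give the shares in $A$ together with the secrets in $I$ the rank $\min(m,\,m-g^*(A)+|I|)$. This is a truncation of a polymatroid, hence a polymatroid. The conditions follow from $g^*(\emptyset)=m$, from $g^*=0$ on $\Gamma$, and from $g^*\geq1$ outside $\Gamma$.
\end{IEEEproof}

\subsection{linear scheme}

A scheme is \emph{linear} if the secrets and the shares are vector-valued linear functions of one uniform vector over a finite field. We describe such a scheme by the directions that each participant cannot see. All vector spaces below have finite dimension.

\begin{Definition}[Kernel System]\normalfont
Let $V$ be a vector space over a finite field with subspaces $K_1,\ldots,K_N$. Write $K_A=\bigcap_{i\in A}K_i$ and $K_\emptyset=V$. This is a \emph{kernel system} for $\Gamma$ if $K_A=0$ holds exactly for $A\in\Gamma$. Its \emph{margin} is $\gamma=\min_{B\notin\Gamma}\dim K_B$, and its \emph{cost} is $\dim V/\gamma$.
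\end{Definition}

Kernel systems are dual to the monotone dependency programs of \cite{pudlak}, with the size divided by the margin. In a direct sum of families of subspaces, the dimensions of the spaces $K_A$ add.

\begin{Lemma}[Kernel Systems and Schemes]\label{lem_kernel}
\
\begin{enumerate}
\item A deterministic linear $(\Gamma,m)$ scheme gives a kernel system of cost at most $m$.
\item Suppose that a kernel system for $\Gamma$ has margin $\gamma$, and that every $K_i$ has codimension at most $s$ in $V$. If $m\gamma\geq\max(\dim V,ts)$, there is a free linear $(\Gamma,m)$ scheme with uniform secrets of equal length.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
For the second part, the secrets and the shares are chosen as generic linear forms. See Appendix \ref{app_kernel}.
\end{IEEEproof}

We use the exterior algebra of a space with basis $(e_x)$. Let $\varepsilon_x$ be left multiplication by $e_x$, and let $\partial_x$ be contraction with the dual basis vector. The $\varepsilon_x$ anticommute and square to zero, so do the $\partial_x$, and
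\begin{equation}\label{eq_car}
\partial_x\varepsilon_y+\varepsilon_y\partial_x=\delta_{xy}I .
\end{equation}
The following lemma tests membership in an arbitrary subset of a group, at a loss that does not depend on the group.

\begin{Lemma}[Membership Test]\label{lem_test}
Let $G$ be a finite abelian group with $|G|\geq2$, let $X\subseteq G$ be non-empty, and let $M\geq1$ be an integer. Over every field there are a non-zero space $\cH$, a representation $x\mapsto R_x$ of $G$ on $\cH$, and subspaces $E_0,E_1\subseteq\cH$ such that:
\begin{enumerate}
\item $E_0\cap R_x^{-1}E_1=0$ for every $x\in X$;
\item for every $Z\subseteq G\setminus X$ with $|Z|\leq M$,
\[
\dim\Big(E_0\cap\bigcap_{x\in Z}R_x^{-1}E_1\Big)\geq\frac{\dim\cH}{4M}.
\]
\end{enumerate}
The dimension of $\cH$ depends only on $|G|$ and $M$.
\end{Lemma}
\begin{IEEEproof}
The space $\cH$ is an exterior power of the regular representation. See Appendix \ref{app_test}.
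\end{IEEEproof}

\section{bounds independent of the number of participants}

We begin with graphs, where the bounds meet, and then turn to arbitrary structures.

\subsection{graphs}

In the access structure of a simple graph with at least one edge, a set of vertices is qualified if it contains an edge. Thus $t=2$ and $b$ is the independence number.

\subsubsection{converse}
The next bound adapts the lower bound of \cite{hkv} to schemes that use some randomness.

\begin{Lemma}[Matching Bound]\label{lem_matching}
If the graph consists of $b$ disjoint edges, then $\tau_{\Gamma,m}\geq1-m2^{-b}$.
\end{Lemma}
\begin{IEEEproof}
Let $B$ contain one end of each of the first $\ell<b$ edges and nothing else, and let $\{i,j\}$ be the next edge. Since $g(B\cup\{i,j\})\leq0$, supermodularity gives $g(B)\geq g(B\cup\{i\})+g(B\cup\{j\})$. After $b$ steps we reach $2^b$ forbidden sets, so $m\eta\geq2^b(\eta-\rho)$ by \eqref{eq_g}. Finally, $\tau\geq\rho/\eta$.
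\end{IEEEproof}

\subsubsection{achievability}
We use a Clifford algebra whose bilinear form is the adjacency matrix. Let $V$ be the exterior algebra on $e_1,\ldots,e_N$ over a finite field, so $\dim V=2^N$. Put
\[
C_i=\varepsilon_i+\sum_{j<i,\ \{i,j\}\text{ an edge}}\partial_j,\qquad K_i=\ker C_i .
\]
By \eqref{eq_car} we have $C_i^2=0$, and $C_iC_j+C_jC_i$ equals $I$ if $\{i,j\}$ is an edge and $0$ otherwise.

\begin{Theorem}\label{thm_graph}
For every graph with at least one edge and independence number $b$, and every $m\geq2^b$, there is a free linear scheme. Hence $\sigma_{\Gamma,m}=m/2$ and $\tau_{\Gamma,m}=0$. For every $m<2^b$, some graph with independence number $b$ has $\tau_{\Gamma,m}>0$.
\end{Theorem}
\begin{IEEEproof}
If $\{i,j\}$ is an edge and $v\in K_i\cap K_j$, then $v=C_iC_jv+C_jC_iv=0$. If $B\cup\{i\}$ is independent, then $C_i$ anticommutes with $C_j$ for all $j\in B$, so it maps $K_B$ into itself. Its square is zero, so its kernel in $K_B$ has at least half the dimension of $K_B$. Therefore $\dim K_B\geq2^{N-|B|}$ for every independent set $B$. Apply Lemma \ref{lem_kernel} with $\gamma\geq2^{N-b}$ and $s=2^{N-1}$. The last claim is Lemma \ref{lem_matching}.
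\end{IEEEproof}

\subsection{arbitrary access structures}

\subsubsection{converse}
Lemma \ref{lem_shannon} and Theorem \ref{thm_graph} suggest that $2^b$ secrets might always suffice. They do not.

Define $\Gamma_b$ as follows. A participant is a pair $(c,\varphi)$, where $c\in[2b]$ is a color and $\varphi$ assigns an element of $\F_2$ to every $J\subseteq[2b]$ with $c\in J$ and $|J|\geq2$. A set $B$ is forbidden if $|B|\leq b$, its members have distinct colors, and
\begin{equation}\label{eq_parity}
\sum_{(c,\varphi)\in B,\ c\in J}\varphi(J)=0
\end{equation}
for every set $J$ of at least two colors that all occur in $B$. This way of making a highly symmetric structure comes from \cite{hkn}.

\begin{Lemma}[Factorial Bound]\label{lem_factorial}
Every deterministic linear $(\Gamma_b,m)$ scheme, over any finite field and with secrets of any length, has $m\geq\sqrt{b!}/2^b$.
\end{Lemma}
\begin{IEEEproof}
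After symmetrization, adding a member to a forbidden set of size $\ell$ divides the dimension of its kernel by at least $\sqrt{\ell+1}/2$. See Appendix \ref{app_factorial}.
\end{IEEEproof}

\subsubsection{achievability}
Work over $\F_q$ with $q>2N$ prime. Apply Lemma \ref{lem_test} to the group of subsets of $[N]$ under symmetric difference, with $X=\Gamma$ and $M=2^b$. Write $h=\dim\cH$.

The idea is that participant $a$ ties two unknown vectors together through $R_{\{a\}}$. The members of a qualified set $A$ then tie a vector $f\in E_0$ to $R_Af\in E_1$, which forces $f=0$. The intermediate vectors are new unknowns, and every other qualified set must force them to zero as well. We test them in further tensor factors. The process closes with $b$ factors, because the participants get $b$ colors and each color uses one factor at a time.

Fix a coloring $\chi:[N]\to[b]$. A \emph{position} is a word $u\in\{0,1,\ldots,b\}^b$, where $u_c$ is the factor used by color $c$, and $0$ means none. Let $V_u\subseteq\cH^{\otimes b}$ be the tensor product whose $l$-th factor is $E_1$ if $l$ occurs in $u$, and $E_0$ if it does not. Put
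\[
V^\chi=\bigoplus_uV_u .
\]
For $a\in[N]$ let $T_{a,0}=I$. For $l\in[b]$, let $T_{a,l}$ act as $a\cdot R_{\{a\}}$ on the $l$-th factor and as the identity on the others, where $a$ is also read as a non-zero element of $\F_q$. All these operators commute. With $c=\chi(a)$, define
\begin{equation}\label{eq_main}
K^\chi_a=\big\{(f_u)\in V^\chi:\ f_u=T_{a,u_c}\,f_{u[c\to0]}\ \text{ for all }u\big\},
\end{equation}
where $u[c\to0]$ is $u$ with its $c$-th entry replaced by $0$.

\begin{Lemma}\label{lem_main}
If $A\in\Gamma$, then $K^\chi_A=0$. If $B\notin\Gamma$ and $\chi$ is injective on $B$, then $\dim K^\chi_B\geq2^{-b(b+2)}h^b$.
\end{Lemma}
\begin{IEEEproof}
Let $A\in\Gamma$ and $(f_u)\in K^\chi_A$. Suppose first that distinct $a,a'\in A$ have the same color $c$. For every $u$ with $u_c=0$, equation \eqref{eq_main} at the position $u[c\to1]$ gives $(T_{a,1}-T_{a',1})f_u=0$. This operator is invertible, because $q>2N$ and
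\[
(T_{a,1}+T_{a',1})(T_{a,1}-T_{a',1})=(a^2-a'^2)I .
\]
So $f_u=0$ whenever $u_c=0$, and then \eqref{eq_main} gives $f_u=0$ for all $u$.

Suppose next that $\chi$ is injective on $A$, and put $J=\chi(A)$. Let $u$ vanish on $J$. Since $J$ is non-empty, $u$ has at most $b-1$ non-zero entries, so some $l\in[b]$ does not occur in it. Let $u'$ equal $l$ on $J$ and agree with $u$ elsewhere. Applying \eqref{eq_main} once for each member of $A$ gives
\[
f_{u'}=\prod_{a\in A}T_{a,l}\,f_u .
\]
The product is a non-zero multiple of $R_A$ acting on the $l$-th factor. That factor is $E_0$ in $V_u$ and $E_1$ in $V_{u'}$. Hence
\[
f_u\in\cH^{\otimes(l-1)}\otimes(E_0\cap R_A^{-1}E_1)\otimes\cH^{\otimes(b-l)}=0 .
\]
By \eqref{eq_main}, every other component is the image of a component whose position vanishes on $J$. So all components are zero.

Now let $B\notin\Gamma$, with $\chi$ injective on $B$. It has at most $2^b$ subsets, and all are forbidden. By Lemma \ref{lem_test}, the space
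\[
U=E_0\cap\bigcap_{Y\subseteq B}R_Y^{-1}E_1
\]
has dimension at least $2^{-b-2}h$. For $v\in U^{\otimes b}$ put
\[
f_u=\prod_{a\in B}T_{a,u_{\chi(a)}}\,v .
\]
Up to a scalar, this product acts on the $l$-th factor as $R_Y$, where $Y=\{a\in B:u_{\chi(a)}=l\}$. We always have $R_YU\subseteq E_1$. If $l$ does not occur in $u$, then $Y=\emptyset$ and $R_YU=U\subseteq E_0$. Thus $f_u\in V_u$. The equations \eqref{eq_main} hold for every $a\in B$, since the operators commute and the colors in $B$ are distinct. Finally $f_{(0,\ldots,0)}=v$, so $U^{\otimes b}$ embeds in $K^\chi_B$.
\end{IEEEproof}

\begin{Theorem}\label{thm_main}
Let $\Gamma$ be any access structure, on any number of participants, whose largest forbidden set has size $b\geq1$. If
\[
m\geq\big(22(b+1)\big)^b\,2^{b^2},
\]
there is a free linear $(\Gamma,m)$ scheme. Hence $\sigma_{\Gamma,m}=m/t$ and $\tau_{\Gamma,m}=0$. For every $m<\sqrt{b!}/2^b$, some such structure has no deterministic linear scheme.
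\end{Theorem}
\begin{IEEEproof}
Take the direct sum of the construction over all $b^N$ colorings. Its dimension is at most $b^N(b+1)^bh^b$, and $K_A=0$ for all $A\in\Gamma$. At least a fraction $b!/b^b\geq\mathrm e^{-b}$ of the colorings are injective on a given forbidden set. By Lemma \ref{lem_main}, the margin is at least $b^N\mathrm e^{-b}2^{-b(b+2)}h^b$. The cost is therefore at most $(4\mathrm e(b+1))^b2^{b^2}$. Since $t\leq b+1\leq2^b$ and $8\mathrm e<22$, Lemma \ref{lem_kernel} applies with $s=\dim V$. The last claim is Lemma \ref{lem_factorial}.
\end{IEEEproof}

\begin{Remark}\normalfont
The theorem also applies to a structure with large forbidden sets if security is required only against coalitions of at most $b$ members. It suffices to declare all larger sets qualified.
\end{Remark}

\section{bounds polynomial in the number of participants}

A typical access structure has $b$ close to $N/2$, where Theorem \ref{thm_main} does not improve on the scheme of \cite{ito}. Its width, however, is small.

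\subsection{converse}

The graph with $w+1$ disjoint edges has width $w$. By Lemma \ref{lem_matching}, it needs $2^{w+1}$ secrets. A bound in terms of the width must therefore be exponential in $w$.

\subsection{achievability}

Choose a prime $q$ with $N\leq q\leq2N$ and distinct points $z_1,\ldots,z_N\in\F_q$. We first put the membership test into a form that is affine in its argument.

\begin{Lemma}[Affine Test]\label{lem_pencil}
There is an integer $h\geq1$, depending only on $q$ and $t$, with the following property. For every non-empty $X\subseteq\F_q^t$ there are linear maps $Q_0,\ldots,Q_t:W\to W'$ over $\F_q$, with $\dim W=(tq+1)h$, such that the kernel of $Q_0+\sum_kx_kQ_k$ is zero for $x\in X$ and has dimension at least $h/4$ for $x\notin X$.
\end{Lemma}
\begin{IEEEproof}
We compute $R_x$ one coordinate at a time, as in the usual passage from branching programs to determinants \cite{valiant}. See Appendix \ref{app_pencil}.
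\end{IEEEproof}

We group the sets $B$ by the leading coefficients of $\prod_{i\in B}(z-z_i)$, as is done for constant weight codes in \cite{graham}. For $0\leq d<w$ and $c\in\F_q^d$, let $\mathcal C_{d,c}$ be the space of polynomials
\[
p(z)=\sum_{k=0}^{t+d}p_kz^{t+d-k}\qquad\text{with }p_k=c_kp_0\text{ for all }k\in[d].
\]
It has dimension $t+1$. If $p\in\mathcal C_{d,c}$ has $p_0=0$, then $\deg p<t$. Consequently:
\begin{quote}
$(*)$ The members of $\mathcal C_{d,c}$ that vanish on a given set of at least $t$ points form either the zero space or a line spanned by a polynomial with $p_0=1$.
\end{quote}

Identify the polynomials in $\mathcal C_{d,c}$ that have $p_0=1$ with the vectors $x=(p_{d+1},\ldots,p_{d+t})$. Let $X$ consist of those for which $\{i:p(z_i)=0\}\in\Gamma$. A qualified set of size $t$ imposes only $t$ conditions on $\mathcal C_{d,c}$, so $X$ is non-empty by $(*)$. Take $W$ and $Q_0,\ldots,Q_t$ from Lemma \ref{lem_pencil}. Let $V^{d,c}$ be the kernel of the linear map
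\[
\mathcal C_{d,c}\otimes W\to W',\qquad p\otimes v\mapsto\Big(p_0Q_0+\sum_{k=1}^tp_{d+k}Q_k\Big)v,
\]
and put
\[
K^{d,c}_i=V^{d,c}\cap\big(\{p\in\mathcal C_{d,c}:p(z_i)=0\}\otimes W\big).
\]

\begin{Theorem}\label{thm_width}
For every access structure of width $w$ on $N$ participants and every $m\geq3(2N)^{w+2}$, there is a free linear scheme. Hence $\sigma_{\Gamma,m}=m/t$ and $\tau_{\Gamma,m}=0$.
\end{Theorem}
\begin{IEEEproof}
Take the direct sum of the spaces $V^{d,c}$ over all $(d,c)$. Add $h$ copies of the space of polynomials of degree less than $t$, in which the subspace of participant $i$ is given by $p(z_i)=0$.

Let $A\in\Gamma$. Since $|A|\geq t$, the added copies contribute nothing to $K_A$. By $(*)$, a non-zero element of $K^{d,c}_A$ would have the form $p\otimes v$, where $p_0=1$ and $p$ vanishes at the points of $A$. The vector of $p$ then lies in $X$, which forces $v=0$. Thus $K_A=0$.

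Let $B\notin\Gamma$. If $|B|<t$, the added copies give $\dim K_B\geq h$. Otherwise $|B|=t+d$ with $0\leq d<w$. The polynomial $p=\prod_{i\in B}(z-z_i)$ lies in $\mathcal C_{d,c}$ for some $c$, and its vector $x$ is outside $X$. So $K_B^{d,c}$ contains $p\otimes\ker(Q_0+\sum_kx_kQ_k)$. The margin is therefore at least $h/4$.

There are $L=\sum_{d<w}q^d$ pairs $(d,c)$. Hence
\[
\dim V\leq h\big(t+L(t+1)(tq+1)\big),
\]
and every $K_i$ has codimension at most $s=h(1+L(tq+1))$. If $w=0$, then $L=0$. If $w\geq1$, then $L\leq2q^{w-1}$ and $t\leq N-1$. In both cases
\[
\max(\dim V,ts)\leq h(N+2N^2q^w)\leq3N^2(2N)^wh .
\]
Dividing by $h/4$ gives $3(2N)^{w+2}$, and Lemma \ref{lem_kernel} completes the proof.
\end{IEEEproof}

We now use Korshunov's theorem, which Beimel and Farr\`as \cite{bf} applied to secret sharing. We need the following form \cite{korshunov}, \cite[Theorem 1.7]{jmp}. As $N\to\infty$, a fraction $1-o(1)$ of the antichains of subsets of $[N]$ contain only sets whose sizes lie between $\lfloor N/2\rfloor-1$ and $\lceil N/2\rceil+1$.

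\begin{Corollary}\label{cor_almost}
A fraction $1-o(1)$ of the access structures on $N$ participants have a free linear scheme for every $m\geq192N^6$.
\end{Corollary}
\begin{IEEEproof}
Taking the minimal qualified sets is a bijection from upward closed families to antichains, and so is taking the maximal forbidden sets. Thus almost all structures have $t\geq\lfloor N/2\rfloor-1$ and $b\leq\lceil N/2\rceil+1$, so $w\leq4$.
\end{IEEEproof}

\section{Conclusions and future direction}

\begin{table}[h]
\caption{number of secrets that makes weak security free, for long uniform secrets}\label{table_results}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
structures & sufficient & necessary in the worst case\\
\hline
threshold $t$ \cite{wu} & $t$ & $t$\\
\hline
graphs with independence number $b$ & $2^b$ & $2^b$\\
\hline
largest forbidden set of size $b$ & $2^{b^2+O(b\log b)}$ & $2^b$; for linear schemes also $\sqrt{b!}/2^b$\\
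\hline
width $w$ & $3(2N)^{w+2}$ & $2^{w+1}$, already for $N=2w+2$\\
\hline
\end{tabular}
\end{table}

Table \ref{table_results} collects the results. For every access structure, a number of secrets that depends only on the size of the forbidden sets removes both the randomness and the increase in the information ratio that weak security causes.

Several questions remain open. For linear schemes, we have placed the logarithm of the worst-case number of secrets between $\Omega(b\log b)$ and $O(b^2)$, but we have not determined its order. We do not know whether nonlinear schemes always manage with $2^{O(b)}$ secrets. Our bounds also do not decide whether $2^{cN}$ secrets suffice for all structures, for some $c<1$. Finally, it would be useful to know how far the secrets can be shortened.

\appendices

\section{proofs for problem formulation}

\subsection{proof of lemma \ref{lem_kernel}}\label{app_kernel}

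Measure entropy in field symbols.

For the first part, let $V$ be the underlying space modulo the common kernel of all shares. The secrets are well defined on $V$, because $[N]\in\Gamma$. Let $K_i$ be the kernel of the $i$-th share. Since $\tau=0$, we have $\dim V=H(S)$ and $\dim K_A=g(A)$. By \eqref{eq_g} with $\rho=0$, this is a kernel system with $\gamma\geq\eta$ and $\dim V\leq m\eta$.

For the second part, take the direct sum of $t$ copies of the system. The hypothesis still holds, and now $r=m\gamma/t$ is an integer with $r\geq s$. Embed $V$ in a space $\widehat V$ of dimension $m\gamma$. Each secret will consist of $\gamma$ linear forms on $\widehat V$. The $i$-th share will consist of $r$ forms from the annihilator $K_i^\perp\subseteq\widehat V^*$. We require that
\begin{enumerate}
\item[(a)] the $m\gamma$ forms of the secrets are a basis of $\widehat V^*$;
\item[(b)] for each $j$ and each $B\notin\Gamma$, the forms of $S_j$ are linearly independent on $K_B$;
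\item[(c)] for each $A\in\Gamma$, the forms of the shares in $A$ span $\widehat V^*$.
\end{enumerate}

We first check that each single requirement can be met. This is clear for (a), and for (b) since $\dim K_B\geq\gamma$. For (c) we use Rado's theorem in its defect form \cite{rado,perfect}: given subspaces $U_1,\ldots,U_n$, one can choose $u_k\in U_k$ whose span has dimension
\[
\min_{I\subseteq[n]}\Big(\dim\sum_{k\in I}U_k+n-|I|\Big).
\]
Apply it to $r$ copies of $K_i^\perp$ for each $i\in A$. The minimum is attained by a set $I$ that takes all or none of the copies for each $i$. So it suffices to show that
\[
\dim\sum_{i\in A'}K_i^\perp+r|A\setminus A'|\geq m\gamma\qquad\text{for all }A'\subseteq A .
\]
For $A'=\emptyset$ this follows from $|A|\geq t$. Otherwise the first term is $m\gamma-\dim K_{A'}$. Intersecting a subspace of $V$ with one $K_i$ lowers its dimension by at most $s$, and $K_A=0$. Hence $\dim K_{A'}\leq s|A\setminus A'|\leq r|A\setminus A'|$, as needed.

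Each requirement is thus implied by the non-vanishing of a minor that is a non-zero polynomial in the coordinates of the forms. Over a large enough finite extension field, the product of these finitely many polynomials has a non-zero value. Extending the field does not change the dimensions of the spaces $K_A$. So (a), (b) and (c) can be met together.

Evaluate the forms at a uniform vector of $\widehat V$. By (a), the secrets are uniform and independent, and they determine this vector, so $\tau=0$. Requirement (c) is the decodable condition. For $B\notin\Gamma$, the shares $P_B$ are constant on each coset of $K_B$, while $S_j$ is uniform on each coset by (b). This gives the weak secure condition. Finally, $\sigma\leq r/\gamma=m/t$.

\subsection{proof of lemma \ref{lem_test}}\label{app_test}

Put $n=|G|$ and $k=\lceil n/(2M)\rceil$. Then
\begin{equation}\label{eq_k}
\frac{k-1}{n-1}\leq\frac1{2M}\leq\frac kn .
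\end{equation}
Let $\cH$ be the $k$-th exterior power of the space with basis $(e_y)_{y\in G}$. Let $R_x$ be induced by $e_y\mapsto e_{y-x}$. On the exterior algebra we then have $\partial_0R_x=R_x\partial_x$. With $\theta=\sum_{y\in X}e_y\neq0$, define
\[
E_0=\{f\in\cH:\theta\wedge f=0\},\qquad E_1=\{f\in\cH:\partial_0f=0\}.
\]
Thus $R_x^{-1}E_1$ is the kernel of $\partial_x$ in $\cH$.

If $x\in X$, then \eqref{eq_car} gives $f=\partial_x(\theta\wedge f)+\theta\wedge\partial_xf$ for every $f$. This proves the first property.

For the second, let $D$ be the span of the $e_y$ with $y\notin Z$. It contains $\theta$. The space $\theta\wedge\bigwedge^{k-1}D$ lies in $E_0$ and is annihilated by every $\partial_x$ with $x\in Z$. Its dimension is $\binom{n-1-|Z|}{k-1}$. A uniformly random $(k-1)$-subset of an $(n-1)$-set meets a given set of size $|Z|$ with probability at most $M(k-1)/(n-1)\leq1/2$. So \eqref{eq_k} gives
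\[
\binom{n-1-|Z|}{k-1}\geq\frac12\binom{n-1}{k-1}=\frac k{2n}\binom nk\geq\frac{\dim\cH}{4M}.
\]

\section{proofs for the two kinds of bounds}

\subsection{proof of lemma \ref{lem_factorial}}\label{app_factorial}

We first symmetrize. Permutations of the colors induce automorphisms of $\Gamma_b$. So do the maps $(c,\varphi)\mapsto(c,\varphi+\psi_c)$, provided that $\sum_{c\in J}\psi_c(J)=0$ for all $J$. Let $B$ be forbidden, and take $\psi_c=\varphi$ for $(c,\varphi)\in B$. If all colors of $J$ occur in $B$, the condition on $J$ is \eqref{eq_parity}. Otherwise we meet it by choosing $\psi_c(J)$ for the colors $c\in J$ that do not occur. The resulting map sends $B$ to a set in which every $\varphi$ is zero. Hence the automorphism group is transitive on the forbidden sets of each size.

By Lemma \ref{lem_kernel}, the scheme gives a kernel system of cost at most $m$. Replace it by the direct sum of its images under all automorphisms. Then $\dim K_B=\kappa_{|B|}$ depends only on $|B|$ for forbidden $B$, and $\kappa_0/\kappa_b\leq m$.

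Fix $0\leq\ell<b$, and let $k\geq1$ satisfy $k(k-1)\leq\ell<k(k+1)$. We claim that
\begin{equation}\label{eq_step}
\kappa_\ell\geq\frac{k+1}2\,\kappa_{\ell+1}.
\end{equation}
Since $(k+1)^2\geq\ell+1$, multiplying these inequalities proves the lemma.

We have $k^2\leq\ell+k\leq2b$. Choose a set $Y$ of $\ell+k$ participants with distinct colors, containing disjoint subsets $A_1,\ldots,A_k$ of size $k$. The sums in \eqref{eq_parity} involve different values of the functions $\varphi$ for different $J$, so we can prescribe them freely on $Y$. Make the sum equal to $1$ exactly when $J$ is the color set of some $A_i\cup A_j$ with $i\neq j$. Then each such $A_i\cup A_j$ is qualified. A subset of $Y$ of size at most $b$ is forbidden if it contains at most one of the sets $A_i$.

For $a=(a_1,\ldots,a_k)\in A_1\times\cdots\times A_k$ put
\[
B_a=Y\setminus\{a_1,\ldots,a_k\},\qquad L_{j,a}=K_{B_a\cup\{a_j\}}\subseteq K_{B_a}.
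\]
Both sets of participants are forbidden, so $\dim K_{B_a}=\kappa_\ell$ and $\dim L_{j,a}=\kappa_{\ell+1}$. The space $L_{j,a}$ does not depend on $a_j$.

Fix $j\geq2$ and $a_j,\ldots,a_k$, and let $a_1,\ldots,a_{j-1}$ vary. We show that the resulting $k^{j-1}$ spaces $L_{j,a}$ form a direct sum. Suppose that $\sum_av_a=0$ with $v_a\in L_{j,a}$. For $i<j$ and $p\in A_i$ we have
\[
\sum_{a:\,a_i=p}v_a=-\sum_{a:\,a_i\neq p}v_a .
\]
The left side lies in $K_{A_j\cup(A_i\setminus\{p\})}$ and the right side lies in $K_p$. So both lie in $K_{A_i\cup A_j}=0$. Applying this to the partial sums for $i=1,\ldots,j-1$ in turn shows that every $v_a$ is zero.

Let $W$ be the sum of the spaces $L_{i,a}$ over $i<j$ and over the same tuples $a$. For each $i$ there are at most $k^{j-2}$ different such spaces. By the directness just proved,
\[
\sum_a\dim(L_{j,a}\cap W)\leq\dim W\leq(j-1)k^{j-2}\kappa_{\ell+1}.
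\]
Thus $\dim\big(L_{j,a}\cap\sum_{i<j}L_{i,a}\big)$ has average at most $(j-1)\kappa_{\ell+1}/k$. This remains true when $a_j,\ldots,a_k$ are averaged as well. For every $a$,
\[
\kappa_\ell\geq\dim\sum_{j=1}^kL_{j,a}
=\sum_{j=1}^k\Big(\kappa_{\ell+1}-\dim\Big(L_{j,a}\cap\sum_{i<j}L_{i,a}\Big)\Big).
\]
Averaging over $a$ gives $\kappa_\ell\geq\kappa_{\ell+1}\sum_{j=1}^k\big(1-\frac{j-1}k\big)$, which is \eqref{eq_step}.

\subsection{proof of lemma \ref{lem_pencil}}\label{app_pencil}

Apply Lemma \ref{lem_test} over $\F_q$ with $G=\F_q^t$ and $M=1$, and put $h=\dim\cH$. Let $\mathbf u_k$ be the $k$-th unit vector of $G$. By Lagrange interpolation there are operators $D_{k,j}$ on $\cH$ with
\[
R_{y\mathbf u_k}=\sum_{j=0}^{q-1}y^jD_{k,j}\qquad\text{for all }y\in\F_q .
\]
Let $W$ consist of the tuples $v$ of vectors $v_{k,j}\in\cH$, for $k\in[t]$ and $0\leq j<q$, together with one more vector $v_{t+1,0}\in\cH$. Consider the conditions
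\begin{align*}
&v_{k,j}=x_kv_{k,j-1} &&(k\in[t],\ 1\leq j<q),\\
&v_{k+1,0}=\sum_{j=0}^{q-1}D_{k,j}v_{k,j} &&(k\in[t]),\\
&v_{1,0}\in E_0,\qquad v_{t+1,0}\in E_1 .
\end{align*}
They are linear in $v$ and affine in $x$, so they can be written as $(Q_0+\sum_kx_kQ_k)v=0$. The first two lines determine $v$ from $v_{1,0}$ and give $v_{t+1,0}=R_xv_{1,0}$. The kernel is therefore isomorphic to $E_0\cap R_x^{-1}E_1$, and Lemma \ref{lem_test} gives the claim.

\end{document}
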